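\documentclass[11pt,reqno]{amsart}
\usepackage[a4paper,margin=2.5cm]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\PP}{\mathbb P}
\newcommand{\sO}{\mathcal O}
\newcommand{\sI}{\mathcal I}
\newcommand{\sN}{\mathcal N}
\newcommand{\sT}{\mathcal T}
\newcommand{\St}{\operatorname{St}}
\newcommand{\rank}{\operatorname{rank}}

\title{Identifiable Loadings in Higher Order Factor Analysis Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
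\subjclass[2020]{62R01, 62H25, 14N07}
\keywords{factor analysis model, higher-order cumulants, identifiability, curves of genus one}

\begin{document}

\begin{abstract}
In Gaussian factor analysis the loading matrix can always be rotated. We ask which loading matrices of full column rank are determined, up to order and scale of the columns, by the cumulants up to a given order $k\ge3$, when the factors have nonzero $k$th cumulants and the noise may be non-Gaussian. We give the complete answer over the complex numbers, with no genericity assumption. Leaving aside factors that affect a single variable, order five always suffices. Order four fails exactly when two factors affect only the same two variables. Order three fails exactly when some loadings and coordinate points lie together on a curve of genus zero or one of a prescribed kind. The main step is a classification of the indecomposable linear relations among at most $3d$ cubes in $d$ variables.
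\end{abstract}

\maketitle

\section{Introduction}

Factor analysis explains the dependence among the entries of a random vector $X\in\R^p$ by a vector $Y\in\R^m$ of hidden factors, through the equation
\begin{equation}\label{eq:model}
X=\Lambda Y+\varepsilon\,.
\end{equation}
The $m+p$ entries of $Y$ and of the noise $\varepsilon$ are mutually independent. A factor is interpreted by reading its column in the loading matrix $\Lambda$, so one needs to know whether the data determine these columns. In the Gaussian case they can be rotated, and even uniqueness up to rotation is delicate. Anderson and Rubin \cite{AR} gave a sufficient condition for it, which requires $p\ge2m+1$, and exact conditions for one and two factors.

Ardiyansyah and Sodomaco \cite{AS} introduced the {\em $k$th-order factor analysis model}, which records the cumulants of \eqref{eq:model} up to order $k$ and allows both $Y$ and $\varepsilon$ to be non-Gaussian. They studied its dimension for $p\ge m+1$. Their models form a tower indexed by $k$, and this suggests a question about each individual matrix of rank $m$: {\em at which level of the tower does $\Lambda$ become identified?}

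In this paper we answer this question for every $\Lambda$ of rank $m$ whose columns each have at least two nonzero entries. A column with one nonzero entry cannot be told apart from noise. By Theorem \ref{thm:main}, order five always suffices, and order four suffices unless two columns are supported on the same two rows. The substantial case is order three. View the columns of $\Lambda$ as points of $\PP^{p-1}$. Then identification fails if and only if, for some $d\ge2$, the span of some $d$ columns contains
\begin{itemize}
\item a connected curve of degree $d-1$ through these columns and $d-1$ coordinate points, or
\item a connected Gorenstein curve of degree $d$ and genus one, on which these columns and $d$ coordinate points are smooth points.
\end{itemize}
The first obstruction leaves a continuous family of solutions. The second can leave exactly two, so that the dimension of the fibers does not reveal it. Parameters are complex throughout, and Remark \ref{rmk:real} explains what follows for real random vectors.

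Earlier work gives sufficient conditions. Higher moments were used in factor analysis by Mooijaart \cite{Moo}. Bonhomme and Robin \cite{BR} proved identification from moments of order at most three or four under rank conditions on $\Lambda$. Without noise, or with the whole distribution of $X$ available, the problem belongs to independent component analysis; see \cite{Com,WS}. The strongest general tool that we know is the splitting theorem of Lovitz and Petrov \cite{LP}, which extends Kruskal's theorem. It implies that an indecomposable relation among $k$th powers in $d$ essential variables has at least $k(d-1)+2$ terms. Our statements for $k\ge4$ are short consequences of this bound.

For $k=3$ the bound leaves open the relations with $3d-1$ or $3d$ terms, and we classify them in Theorem \ref{thm:cubes}. For points in linearly general or uniform position, results of this type go back to Castelnuovo, Fano, and Eisenbud and Harris \cite[Chapter 3]{Har}. The inverse theorems for MDS codes in \cite{MZ,Inv} also assume general position. That elliptic normal curves produce tensors with two decompositions is known as well; see \cite{COV}. We cannot assume general position, because $\Lambda$ may have vanishing entries or minors and a competing matrix is arbitrary. Theorem \ref{thm:cubes} has no such hypothesis.

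Section \ref{sec:prelim} defines identification and reduces it to relations among powers. Section \ref{sec:main} contains the two main theorems, their consequences for square matrices, and an explicit real example in every size.

\section{Preliminaries on loadings, powers and curves}\label{sec:prelim}

\begin{notation}
We write $\lambda_1,\ldots,\lambda_m$ for the columns of $\Lambda\in\C^{p\times m}$ and $e_1,\ldots,e_p$ for the standard basis. Their classes in $\PP^{p-1}$ are the {\em loading points} and the {\em coordinate points}. Points come with chosen representatives, and $z^r$ stands for $z^{\otimes r}$. A {\em curve} is a reduced projective scheme of pure dimension one over $\C$, possibly reducible. Its {\em genus} is the arithmetic genus.
\end{notation}

Let $\delta_i^{(r)}$ and $\varepsilon_j^{(r)}$ be the $r$th cumulants of the factors and of the noise. As in \cite{AS}, the cumulant tensors of \eqref{eq:model} are
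\[
\sT^{(r)}(\theta)=\sum_{i=1}^m\delta_i^{(r)}\lambda_i^r+\sum_{j=1}^p\varepsilon_j^{(r)}e_j^r\,,\qquad\theta=(\Lambda,\delta,\varepsilon)\,.
\]
We put $\varphi_k=(\sT^{(2)},\ldots,\sT^{(k)})$.

\begin{definition}
The matrix $\Lambda$ is {\em admissible} if it has rank $m$ and no loading point is a coordinate point. Two matrices are {\em equivalent} if they differ by permuting the columns and multiplying them by nonzero scalars. An admissible $\Lambda$ is {\em identified at order $k$} if the conditions
\begin{equation}\label{eq:fiber}
\varphi_k(\Lambda,\delta,\varepsilon)=\varphi_k(\Lambda',\delta',\varepsilon')\,,\qquad\delta_1^{(k)}\cdots\delta_m^{(k)}\ne0
\end{equation}
imply that $\Lambda'$ is equivalent to $\Lambda$. Here $\Lambda'\in\C^{p\times m}$ may have any rank.
\end{definition}

\begin{remark}\label{rmk:contract}
Only the top order matters. Suppose that $\Lambda$ is admissible, all $\delta_i^{(k)}\neq0$, and $\sT^{(k)}(\theta)=\sT^{(k)}(\theta')$. Given $r<k$, choose linear forms with $\delta_i^{(k)}\ell(\lambda_i)=\delta_i^{(r)}$ and $\ell_0(\lambda_i)=1$ for all $i$. Contract the equality once with $\ell$ and $k-r-1$ times with $\ell_0$. This writes $\sT^{(r)}(\theta)$ as a combination of the $(\lambda_i')^r$ and the $e_j^r$. Hence the lower order parameters of $\theta'$ can be chosen so that \eqref{eq:fiber} holds.
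\end{remark}

Let $Z$ be a finite set spanning $\PP^{d-1}$, and let $L\subset\C^Z$ be the $d$-dimensional space of linear forms evaluated on $Z$. For subspaces $U,U'$ of the algebra $\C^Z$, we write $UU'$ for the span of all products and $\St(U)=\{f\mid fU\subset U\}$. Like every subalgebra of $\C^Z$, the stabilizer $\St(U)$ is spanned by idempotents with disjoint supports. Clearly $\St(U)\subset\St(UU')$. We use the following version of Kneser's theorem.

\begin{proposition}[{\cite[Theorem 3.3]{MZ}}]\label{prop:kneser}
For nonzero subspaces $U,U'\subset\C^Z$ we have
\[
\dim UU'\ge\dim U+\dim U'-\dim\St(UU')\,.
\]
\end{proposition}

We call $Z$ {\em $k$-indecomposable} if $\St(L^k)=\C$. This means that the powers $z^k$ form a connected matroid. If this holds and $d\ge2$, then $L^k\ne\C^Z$, and Proposition \ref{prop:kneser} gives
\begin{equation}\label{eq:split}
\dim L^r\ge r(d-1)+1\quad(r\le k)\,,\qquad|Z|\ge k(d-1)+2\,.
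\end{equation}
This is the symmetric case of \cite[Theorem 4]{LP}. The next lemma follows the way in which uniqueness is deduced there.

\begin{lemma}\label{lem:reduce}
Let $k\ge3$ and let $\Lambda$ be admissible.
\begin{itemize}
\item[$(a)$] The tensors $\lambda_1^k,\ldots,\lambda_m^k,e_1^k,\ldots,e_p^k$ are linearly independent.
\item[$(b)$] Suppose that \eqref{eq:fiber} holds with $\Lambda'$ not equivalent to $\Lambda$. Then there is a $k$-indecomposable set $Z=A\sqcup B\sqcup C$ spanning a $\PP^{d-1}$ with $d\ge2$, such that $A$ consists of loading points, $C$ of coordinate points, $B$ of columns of $\Lambda'$ that are neither, and $|B|\le|A|$. In particular
\begin{equation}\label{eq:count}
k(d-1)+2\le|Z|\le2|A|+|C|\,,\qquad|A|,|C|\le d\,.
\end{equation}
\end{itemize}
\end{lemma}

\begin{proof}
Consider a relation $\sum_{z\in Z_0}c_zz^k=0$ with $Z_0\neq\emptyset$ and all $c_z\ne0$. The minimal idempotents of $\St(L^k)$ partition $Z_0$ into $k$-indecomposable sets. The relation restricts to each of them, so each has at least two points. If $Z_0$ consists of loading and coordinate points, a part spanning $\PP^{d-1}$ has at most $2d$ points. This contradicts \eqref{eq:split} and proves $(a)$.

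For $(b)$, collect proportional terms in $\sT^{(k)}(\theta)-\sT^{(k)}(\theta')=0$. Split the support into loading points $A_0$, coordinate points $C_0$, and the rest $B_0$. The points of $B_0$ and the $m-|A_0|$ loading points outside $A_0$ are all columns of $\Lambda'$. Thus $|B_0|\le|A_0|$, and $A_0\ne\emptyset$ because $\Lambda'$ is not equivalent to $\Lambda$. Some part of the partition therefore satisfies $|B|\le|A|$.
\end{proof}

We also recall some facts on curves. Part $(b)$ below is the automatic adjunction of \cite{CFHR}, and the structure in $(c)$ is \cite[Lemmas 3.1 and 3.3]{Smy}.

\begin{proposition}\label{prop:curves}
Let $\Gamma$ be a connected curve in a projective space.
\begin{itemize}
\item[$(a)$] For $r\ge1$ we have $h^0(\sO_\Gamma(r))\le h^0(\sO_\Gamma(r-1))+\deg\Gamma\le r\deg\Gamma+1$.
\item[$(b)$] Let $\sN$ be a line bundle and $Z\subset\Gamma$ a finite set with $H^1(\sI_Z\otimes\sN)\ne0$. Then, for some connected subcurve $D$, there is an injection $\sI_{Z\cap D,D}\otimes\sN\to\omega_D$ with cokernel of finite length.
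\item[$(c)$] Suppose that $\Gamma$ is Gorenstein of genus one. Then $\Gamma$ consists of a connected curve $E$ of genus one with $\omega_E\cong\sO_E$, and of disjoint nodal trees of smooth rational curves, each meeting $E$ in one node of $\Gamma$. A connected subcurve $D$ has genus one if $E\subset D$, and genus zero otherwise. In the first case $h^0(\sO_D(1))\le\deg D$.
\end{itemize}
\end{proposition}

\begin{proof}
For $(a)$, restrict to a general hyperplane. For $(b)$, duality gives a nonzero map $\sI_Z\otimes\sN\to\omega_\Gamma$. Let $\Gamma'$ be the union of the components on which it is generically nonzero. Since $\omega_\Gamma$ is torsion free, the map factors through $\sI_{Z\cap\Gamma',\Gamma'}\otimes\sN$ and takes values in $\mathcal Hom(\sO_{\Gamma'},\omega_\Gamma)=\omega_{\Gamma'}$. Let $D$ be a connected component of $\Gamma'$.

In $(c)$, the genus of $D$ is read off from $H^0(\omega_D)\subset H^0(\omega_\Gamma)=H^0(\omega_E)$. Finally $h^0(\sO_E(1))=\deg E$ by Riemann--Roch, and by $(a)$ each attached tree adds at most its degree.
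\end{proof}

\begin{definition}\label{def:block}
Let $\Lambda$ be admissible. Let $A$ be a set of $d\ge2$ loading points, $C$ a set of coordinate points, and $\Gamma$ a connected curve with $A\cup C\subset\Gamma\subset\langle A\rangle\cong\PP^{d-1}$. The triple $(A,C,\Gamma)$ is
\begin{itemize}
\item[$(a)$] a {\em rational block} of size $d$ if $|C|=\deg\Gamma=d-1$;
\item[$(b)$] an {\em elliptic block} of size $d$ if $|C|=\deg\Gamma=d$, and $\Gamma$ is Gorenstein, has genus one, and is smooth at the points of $A\cup C$.
\end{itemize}
\end{definition}

\begin{example}
Two columns whose span contains a coordinate vector give a rational block of size two. A $d\times d$ Cauchy matrix $(1/(y_j-x_i))$ has a rational block of size $d$, because the rational normal curve $y\mapsto(1/(y-x_i))_i$ passes through all coordinate points.
\end{example}

\section{Main results}\label{sec:main}

We first describe the short relations among cubes in Theorem \ref{thm:cubes}. We then characterize the identified loading matrices in Theorem \ref{thm:main}.

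\begin{theorem}\label{thm:cubes}
Let $d\ge2$, and let $Z$ be a $3$-indecomposable set of at most $3d$ points spanning $\PP^{d-1}$. Then one of the following holds.
\begin{itemize}
\item[$(i)$] $Z$ lies on a connected curve of degree $d-1$.
\item[$(ii)$] $|Z|=3d$, and $Z$ lies in the smooth locus of a connected Gorenstein curve of degree $d$ and genus one.
\end{itemize}
\end{theorem}

\begin{proof}
Every point of $Z$ occurs in some relation among the cubes, so a general relation $\sum c_zz^3=0$ has all $c_z\ne0$. Put $\tau(f)=\sum c_zf(z)$. The form $\tau(ff')$ on $\C^Z$ is nondegenerate, and $L^2\subset L^\perp$. With \eqref{eq:split} this gives
\begin{equation}\label{eq:L2}
2d-1\le\dim L^2\le|Z|-d\le2d\,.
\end{equation}
Let $S$ be the coordinate ring of $\PP^{d-1}$ and $G=S/I(Z)$, so that $G_r=L^r$. For $u,v\in L=S_1$ put $J=uL+vL$ and $P=\C[u,v]\subset S$.

\smallskip
\noindent{\bf Claim 1.} For general $u,v$ we have $\{x\in L\mid vx\in uL\}=\C u$, that is, $\dim J=2d-1$.

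Let $\Omega\subset L\times L$ be the dense open set on which $u$ is invertible in $\C^Z$ and $\dim J$ is maximal. On $\Omega$ the linear map $(x,y)\mapsto vx-uy$ has constant rank. Hence its derivatives with respect to $(u,v)$ send its kernel into its image. So if $vx=uy$, then $xL+yL\subset J$. As $(x/u)J=xL+yL$, we get $x/u\in\St(J)$.

If the claim fails, then at every point of $\Omega$ some idempotent other than $0$ and $1$ stabilizes $J$. There are finitely many idempotents, each defines a closed condition, and $\Omega$ is irreducible. So a single one stabilizes all the spaces $J$. It then stabilizes their sum $L^2$, contradicting $\St(L^3)=\C$. This proves Claim 1.

\smallskip
\noindent{\bf Claim 2.} If $\dim L^2=2d-1$, then $(i)$ holds.

Complete a general pair $u,v$ to a basis $u,v,x_1,\ldots,x_{d-2}$ of $L$. Since $J=L^2$, the elements $1,x_1,\ldots,x_{d-2}$ generate $G$ over $P$. Let $\pi\colon F\to G$ be the surjection from the free graded $P$-module on these generators. We have $\dim F_r=r(d-1)+1$, so by \eqref{eq:split} the map $\pi$ is bijective in degrees at most three.

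Lift multiplication by each $x_i$ to a $P$-linear endomorphism of $F$ of degree one. The commutator of two lifts sends the generators to elements of $\ker\pi$ of degree at most three, so it vanishes. Hence $F$ is a cyclic $S$-module $S/I$ with $I\subset I(Z)$. Being free over $P$, it is Cohen--Macaulay of dimension two and degree $d-1$. Its support is a connected curve of degree at most $d-1$ containing $Z$. The degree equals $d-1$ by Proposition \ref{prop:curves}$(a)$. This proves Claim 2.

\smallskip
From now on $\dim L^2=2d$. Then $d\ge3$, $|Z|=3d$ and $L^2=L^\perp$. By Claim 1, for general $u,v$ we have $(uL^2+vL^2)^\perp=\{f\mid uf,vf\in L\}=\C$. Therefore
\begin{equation}\label{eq:L3}
L^3=uL^2+vL^2=\ker\tau\,.
\end{equation}
The product $L\times L\to L^2/J\cong\C$ is a nonzero symmetric form $g$ with $u,v$ in its kernel. Let $I_2=I(Z)_2$. The algebra $S/(I_2,u,v)$ has dimensions $1,d-2,1$ in degrees $0,1,2$. Its cubic part is dual to the space of symmetric trilinear forms of the shape $c(x)g(y,z)$. We define an ideal $I\subset I(Z)$ according to the rank of $g$ at a general pair $(u,v)$.
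\begin{itemize}
\item If $\rank g\ge2$, the cubic part is zero. We put $I=(I_2)$.
\item If $\rank g=1$, then $g(x,y)=x(q)y(q)$, where $q$ is the only point of $V(I_2,u,v)$. The cubic part is spanned by any cubic not vanishing at $q$. The set $V(I_2)$ meets a general subspace of codimension two in one point, so it contains a unique plane $\Pi$, and $q\in\Pi$. By \eqref{eq:L3}, some $h\in I(Z)_3$ does not vanish at $q$. We fix this $h$ and put $I=(I_2,h)$. The condition $h(q)\ne0$ continues to hold for general $(u,v)$.
\end{itemize}
In both cases $Q=S/I$ is a fixed ring such that $Q/(u,v)$ has Hilbert function $(1,d-2,1,0,\ldots)$ for general $u,v$.

\smallskip
\noindent{\bf Claim 3.} The scheme $V(I)$ meets a general hyperplane in a scheme of length at least $d$.

We construct a $d$-dimensional quotient of $Q/(u,v-1)$ from commuting operators, as in the extension method of \cite{BCMT}. The use of the Jacobi identity below is modelled on Thomas's derivation of the Codazzi equations from the Gauss equations \cite{Tho}.

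Put $\bar G=G/uG$ and $W=\bar G_2$, so that $\dim\bar G_1=d-1$ and $\dim W=d$. The functional $\sigma(f)=\tau(f/u)$ is well defined on $\bar G_4$. The equality $L^2=L^\perp$ has two consequences: the form $\langle f,f'\rangle=\sigma(ff')$ on $W$ is nondegenerate, and an element $f\in\bar G_3$ with $\sigma(f\bar G_1)=0$ is zero. By Claim 1, multiplication by $v$ maps $\bar G_1$ isomorphically onto a hyperplane $W_0\subset W$. The line $W_0^\perp$ is the kernel of $v\colon W\to\bar G_3$. We choose a generator $w$ of this line with $g(x,y)=\langle w,xy\rangle$.

For $x\in\bar G_1$, the pairing $(va,f)\mapsto\langle xa,f\rangle$ on $W_0\times W$ is symmetric on $W_0\times W_0$, so it extends to a symmetric form on $W$. Thus there are self-adjoint operators $M_x$ on $W$, linear in $x$, with
\begin{equation}\label{eq:M}
M_x(va)=xa\quad\forall\,a\in\bar G_1\,.
\end{equation}
These properties are preserved by the modification
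\begin{equation}\label{eq:modify}
M_x\longmapsto M_x+c(x)\langle w,\cdot\,\rangle w\,,\qquad c\in\bar G_1^*\,.
\end{equation}
We have $\langle[M_x,M_y]va,vb\rangle=\langle ya,xb\rangle-\langle xa,yb\rangle=0$. Hence
\[
[M_x,M_y](va)=M_x(ya)-M_y(xa)=\beta_a(x,y)\,w
\]
for alternating forms $\beta_a$ depending linearly on $a$. A skew-adjoint operator that vanishes on a hyperplane is zero. So the $M_x$ commute as soon as $\beta=0$.

Write $g_a=g(a,\cdot)$. The modification \eqref{eq:modify} adds $c\wedge g_a$ to $\beta_a$. For every choice of the operators we have
\begin{equation}\label{eq:identities}
\beta_a(x,y)+\beta_x(y,a)+\beta_y(a,x)=0\,,\qquad g_a\wedge\beta_b+g_b\wedge\beta_a=0\,.
\end{equation}
The first identity follows from the definition. For the second, note that
\[
\langle[M_z,[M_x,M_y]]va,va\rangle=2\langle[M_x,M_y]va,za\rangle=2\beta_a(x,y)g_a(z)\,.
\]
The Jacobi identity gives $g_a\wedge\beta_a=0$, and we polarize.

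Choose a basis $y_1,\ldots,y_{d-1}$ of $\bar G_1$, with dual basis $\xi_i$, such that $g=\sum_{i\le\rank g}\xi_i^2$. Write $\beta_i=\beta_{y_i}$. Since $\xi_1\wedge\beta_1=0$, a modification makes $\beta_1=0$. Then \eqref{eq:identities} gives $\xi_1\wedge\beta_a=0$ for all $a$.

{\em Suppose that $\rank g\ge2$.} Then also $\xi_2\wedge\beta_2=0$, so $\beta_2$ is a multiple of $\xi_1\wedge\xi_2$. A modification with $c\in\C\xi_1$ makes $\beta_2=0$ and keeps $\beta_1=0$. Now $\xi_1\wedge\beta_a=\xi_2\wedge\beta_a=0$, so every $\beta_a$ is a multiple of $\xi_1\wedge\xi_2$. The first identity in \eqref{eq:identities} gives $\beta_a(y_1,y_2)=0$. Hence $\beta=0$.

{\em Suppose that $\rank g=1$.} We may take $\xi_1(x)=x(q)$. Let $U\subset L$ be the space of forms vanishing on $\Pi$, so that $\ker\xi_1=\C v\oplus U$ in $\bar G_1$. We first show that
\begin{equation}\label{eq:U}
UL=uU+vU\,,\qquad\dim UL^2\ge3\dim U\,,\qquad w\notin vU\,.
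\end{equation}

For $a\in U$ and $x\in L$ we have $g(a,x)=0$, so $ax=ua'+va''$ in $L^2$. As $I_2$ vanishes on $\Pi$, the pair $(a',a'')$ restricts on $\Pi$ to a multiple of $(v,-u)$. Subtracting this multiple proves the first assertion.

For the second, let $e$ be a minimal idempotent of $\St(UL^2)$ with $eU\ne0$. If $eU=eL$, then $eL^3=eUL^2\subset L^3$, which forces $e=1$ and $U=L$. This is false, so $\dim eL>\dim eU$. Applying Proposition \ref{prop:kneser} twice on the support of $e$ gives
\[
\dim eUL^2\ge\dim eU+2(\dim eL-1)\ge3\dim eU\,.
\]
Summing over $e$ proves the second assertion.

For the third, consider the cubic part of the ideal $(u,v)$ in $S/(I_2)$. It is a quotient of $L^2\oplus L^2$ in which the pairs $(vx,-ux)$ vanish, so its dimension is at most $3d$. By \eqref{eq:L3} it maps onto $L^3$, with a kernel $K$ of dimension at most one. The space $K$ depends only on the pencil $\langle u,v\rangle$. We may therefore assume that $u$ was chosen in this pencil so that $u|_\Pi$ divides no nonzero element of $K|_\Pi$. Now let $w=vb$ with $0\ne b\in U$. Since $vw=0$ in $\bar G_3$, we have $v^2b=uf$ in $L^3$ for some $f\in L^2$. The element $v^2b-uf$ of $K$ restricts to $-uf$ on $\Pi$, so $f|_\Pi=0$. Thus $f\in UL=uU+vU$. Then $UL^2=u^2U+uvU+v^2U$ has dimension less than $3\dim U$, a contradiction. This proves \eqref{eq:U}.

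To obtain $\beta=0$ it remains to check that $\beta_a(y_1,y)=0$ for $a,y\in\C v\oplus U$. By \eqref{eq:M} we have $\beta_v=0$, and then $\beta_a(y_1,v)=0$ by \eqref{eq:identities}. For $a,y\in U$, write $ya=va_1$ and $y_1a=va_2$ in $W$, with $a_1,a_2\in U$. Then
\[
\beta_a(y_1,y)\,w=y_1a_1-ya_2\in vU\,,
\]
so $\beta_a(y_1,y)=0$ by \eqref{eq:U}.

{\em In both cases the operators now commute.} By \eqref{eq:M} and self-adjointness, $M_v=\mathrm{id}+s\langle w,\cdot\,\rangle w$ for some $s$. Since $0=\beta_a(x,v)=-s\,g(x,a)$, we have $s=0$. So $W$ is an $S$-module on which $u$ acts as $0$ and $v$ as $1$. Denoting the action by $*$, we have
\[
xy*v^2=xy\,,\qquad xyz*v^2=M_x(yz)\,.
\]
Thus $v^2$ generates $W$ and is annihilated by $I_2$.

If $\rank g=1$ we must also treat $h$. Self-adjointness and \eqref{eq:M} give $\sigma(avM_xf)=\sigma(axf)$ for all $a\in\bar G_1$ and $f\in W$, so $vM_xf=xf$ in $\bar G_3$. Hence $v\,(h*v^2)=0$ in $\bar G_3$, that is, $h*v^2\in\C w$. The modification with $c=s\xi_1$ preserves $\beta=0$ and adds $s\,h(q)w$ to $h*v^2$. As $h(q)\ne0$, we can arrange that $h*v^2=0$. So $W$ is a quotient of $Q/(u,v-1)$, which proves Claim 3.

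\smallskip
\noindent{\bf Claim 4.} The scheme $\Gamma=\operatorname{Proj}Q$ is a curve as in $(ii)$.

The $P$-module $Q$ is generated by $d$ elements. By Claim 3, the scheme $\Gamma$ has dimension one and degree at least $d$. This degree is the rank of $Q$ over $P$, so $Q$ is free of rank $d$. Thus $Q$ is Cohen--Macaulay, with $\dim Q_r=rd$ for $r\ge1$. It follows that $\Gamma$ is connected, has no isolated or embedded points, has degree $d$ and genus one, and satisfies $H^1(\sO_\Gamma(3))=0$. Since $\dim L^2=2d$, Proposition \ref{prop:curves}$(a)$ shows that $Z$ lies on no connected curve of degree less than $d$. In particular $\Gamma$ is reduced.

The set $Z$ imposes dependent conditions on $Q_3=H^0(\sO_\Gamma(3))$, so $H^1(\sI_Z(3))\ne0$. Proposition \ref{prop:curves}$(b)$ gives a connected subcurve $D$ and an injection $\sI_{Z\cap D,D}(3)\to\omega_D$. By duality $H^1(\sI_{Z\cap D,D}(3))\ne0$, whereas $H^1(\sO_D(3))=0$. So the cubes of the points of $Z\cap D$ are dependent. By \eqref{eq:L3}, every nonzero relation involves all of $Z$. Hence $Z\subset D$, and so $D=\Gamma$.

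Both $\sI_Z(3)$ and $\omega_\Gamma$ have Euler characteristic zero, so the injection is an isomorphism. Thus $\omega_\Gamma$ is invertible outside $Z$. At $z\in Z$ the maximal ideal $\mathfrak m_z$ is a canonical module, so $\operatorname{End}(\mathfrak m_z)=\sO_z$. At a singular point of a curve one has instead $\operatorname{End}(\mathfrak m_z)=\operatorname{Hom}(\mathfrak m_z,\sO_z)\supsetneq\sO_z$. So $\Gamma$ is smooth along $Z$, and the proof is complete.
\end{proof}

\begin{theorem}\label{thm:main}
Let $\Lambda\in\C^{p\times m}$ be admissible.
\begin{itemize}
\item[$(i)$] $\Lambda$ is identified at every order $k\ge5$.
\item[$(ii)$] $\Lambda$ is identified at order four if and only if no two of its columns are supported on the same two rows.
\item[$(iii)$] $\Lambda$ is identified at order three if and only if it has no rational block and no elliptic block.
\end{itemize}
\end{theorem}

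\begin{proof}
Suppose that $\Lambda$ is not identified at order $k$, and take $Z$ as in Lemma \ref{lem:reduce}. For $k\ge5$ the inequalities \eqref{eq:count} have no solution with $d\ge2$. For $k=4$ they force $d=|A|=|C|=2$, so two columns lie in the span of two coordinate vectors. For $k=3$ they force $|A|=d$, $|C|\ge d-1$ and $|Z|\le3d$, with $|C|=d$ if $|Z|=3d$. Theorem \ref{thm:cubes} then provides a block. It remains to show that these configurations do obstruct identification. By Remark \ref{rmk:contract} we only need to match the tensors of order $k$.

\smallskip
\noindent{\bf Claim 1.} A rational block at order three, or two columns on the same two rows at order four, give infinitely many inequivalent solutions for every choice of nonzero $\delta_i^{(k)}$.

Let $(A,C,\Gamma)$ be a rational block, say with $A=\{\lambda_1,\ldots,\lambda_d\}$. Let $\hat\Gamma_i$ be the affine cone over a component of $\Gamma$ through $\lambda_i$. Consider the map
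\[
\hat\Gamma_1\times\cdots\times\hat\Gamma_d\longrightarrow\langle z^3\mid z\in\Gamma\rangle/\langle z^3\mid z\in C\rangle\,,\qquad(y_i)\longmapsto\sum\delta_i^{(3)}y_i^3\,.
\]
The source is irreducible of dimension $2d$. By Proposition \ref{prop:curves}$(a)$ the target has dimension at most $(3d-2)-(d-1)=2d-1$. So the fiber through $(\lambda_i)$ is infinite. By Lemma \ref{lem:reduce}$(a)$, each equivalence class of admissible matrices meets this fiber in a finite set, and all matrices near $\Lambda$ are admissible. At order four, argue in the same way with the map $(y_1,y_2)\mapsto\delta_1^{(4)}y_1^4+\delta_2^{(4)}y_2^4$ from $\C^2\times\C^2$ to the three-dimensional space of binary quartics modulo diagonal ones. This proves Claim 1.

\smallskip
Now assume that $\Lambda$ has an elliptic block but no rational block. Choose an elliptic block $(A,C,\Gamma)$ of minimal size $d$, and let $E\subset\Gamma$ be as in Proposition \ref{prop:curves}$(c)$. Consider the line bundle of degree $d$
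\[
\sN=\sO_\Gamma(3)\otimes\omega_\Gamma^{-1}(-A-C)\,.
\]

\noindent{\bf Claim 2.} The bundle $\sN$ has nonnegative degree on every component, and $\deg\sN|_E\ge3$.

For a subcurve $D$ put $a_D=|A\cap D|$ and $c_D=|C\cap D|$. Call a {\em tail} a tree $T$ that is cut off from $E$ by one node. Let $t=\deg T$, and let $\Gamma'$ be the union of the other components. The curves $T$ and $\Gamma'$ span vector spaces of dimensions at most $t+1$ and $d-t$. Since $A$ and $C$ are independent sets of size $d$, both $a_T$ and $c_T$ lie in $\{t,t+1\}$. If $a_T=t+1$, then $T$ carries a rational block. If $a_T=c_T=t$, then $\Gamma'$ carries a smaller elliptic block. Therefore
\begin{equation}\label{eq:tail}
a_T=t\,,\qquad c_T=t+1\,.
\end{equation}
As $\deg\omega_\Gamma|_T=-1$, we get $\deg\sN|_T=\deg T$. Every component $D\not\subset E$ is obtained from a tail by removing smaller tails, so $\deg\sN|_D=\deg D$. Consequently $\deg\sN|_E=\deg E\ge3$.

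Let $D$ be a component of $E$ of degree $e$, with $\nu$ tails attached to it. Let $D^+$ be the union of $D$ and these tails, and let $e^+$ be its degree. Both $a_{D^+}$ and $c_{D^+}$ are at most $e^++1$. They are not both equal to $e^++1$, since there is no rational block. Subtracting \eqref{eq:tail} for each tail gives $a_D+c_D+\nu\le2e+1$. As $\deg\omega_\Gamma|_D=\nu$, we obtain
\[
\deg\sN|_D=3e-\nu-a_D-c_D\ge e-1\ge0\,.
\]
This proves Claim 2.

\smallskip
If $z$ were a base point of $\sN$, then $H^1(\sI_z\otimes\sN)\ne0$. Comparing Euler characteristics in Proposition \ref{prop:curves}$(b)$ would give a connected subcurve $D$ with $\deg\sN|_D\le2p_a(D)-1$. This contradicts Claim 2 and Proposition \ref{prop:curves}$(c)$. So a general section of $\sN$ vanishes on a set $B$ of $d$ distinct smooth points outside $A\cup C$.

Put $Z=A\cup B\cup C$. Then $\sO_\Gamma(3)\cong\omega_\Gamma(Z)$. The residue theorem, applied to all cubic forms, gives a relation $\sum_{z\in Z}c_zz^3=0$ with all $c_z\ne0$. Take $\delta_i^{(3)}=c_{\lambda_i}$ for $\lambda_i\in A$. Replacing the columns in $A$ by the points $b\in B$, with coefficients $-c_b$, changes $\sT^{(3)}$ only by a diagonal tensor. Hence $\Lambda$ is not identified at order three.
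\end{proof}

\begin{corollary}\label{cor:square}
\begin{itemize}
\item[$(a)$] If $\Lambda$ still has rank $m$ after any one row is deleted, then it is identified at order three.
\item[$(b)$] A general $p\times p$ matrix with $p\ge2$ is identified at order three if and only if $p\ge5$.
\end{itemize}
\end{corollary}

\begin{proof}
In $(a)$ the column space contains no coordinate vector, so there is no block. In $(b)$, the line, a conic through five points, and an elliptic quartic through eight points give blocks for $p=2,3,4$.

Let $p\ge5$. No proper subset of the columns spans a coordinate vector, so any block has size $p$. Its curve imposes at most $|A\cup C|$ conditions on quadrics, by Proposition \ref{prop:curves}. The points of $A\cup C$ impose independent conditions. Hence the curve lies on all quadrics through the $2p$ loading and coordinate points, which are general up to a projectivity.

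On the other hand, the $2^{p-1}$ common zeros of $p-1$ general quadrics impose $\binom{p+1}2-(p-1)\ge2p$ conditions on quadrics. Some $2p$ of them impose independent conditions, and the quadrics through these have finite base locus. By semicontinuity the same holds for $2p$ general points. So there is no block.
\end{proof}

\begin{remark}
Part $(a)$ needs only \eqref{eq:count}, and it is close to the third-order condition of \cite{BR}. It shows that for $k\ge3$ and $p>m\ge2$ a general loading matrix cannot be replaced by a lower-triangular one. That normalization, which is used in \cite{AS}, therefore selects a proper submodel, and we have not imposed it.
\end{remark}

For an elliptic block, Theorem \ref{thm:main} gives a second solution for some values of the third cumulants. On a smooth curve we can count the solutions. The next statement applies in particular to a general $4\times4$ matrix.

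\begin{proposition}\label{prop:two}
Let $p=m=d\ge4$ and let $\Lambda$ be admissible. Suppose that the set $A$ of all loading points and the set $C$ of all coordinate points lie on a smooth elliptic normal curve $\Gamma$ with hyperplane class $H$. Assume $A+C\not\sim2H$ and $2A+C\not\sim3H$. If all $\delta_i^{(3)}$ are nonzero, the fiber of $\varphi_3$ through $\theta$ contains at most two loading matrices up to equivalence. For general $\delta^{(3)}$ it contains exactly two.
\end{proposition}

\begin{proof}
Take an inequivalent solution $\Lambda'$ and the set $Z$ of Lemma \ref{lem:reduce}, spanning a $\PP^{d'-1}$. Then $Z_1=Z\cap(A\cup C)$ has at least $2d'-1$ points. Any $d-1$ points of $\Gamma$ are independent, and a hyperplane contains at most $d$ points of $\Gamma$. So $d'=d$.

Since $A+C\not\sim2H$, the set $Z_1$ imposes independent conditions on quadrics. By \eqref{eq:L2}, the set $Z$ imposes at most $|Z|-d\le|Z_1|$ conditions. Hence every quadric through $Z_1$ contains $Z$. As $\Gamma$ is cut out by quadrics, $Z\subset\Gamma$. The cubes are dependent and $|Z|\le3d$, so $Z\sim3H$ by projective normality and Riemann--Roch. Thus the columns of $\Lambda'$ form the divisor of a section $s$ of $\sN=\sO_\Gamma(3H-A-C)$.

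The relation on $Z$ is unique up to scale and is given by residues. After scaling $s$, it reads $\delta_i^{(3)}=\kappa_i/s(\lambda_i)$, with nonzero constants $\kappa_i$ independent of $s$. Evaluation $H^0(\sN)\to\sN|_A$ is bijective because $2A+C\not\sim3H$. So $\delta^{(3)}$ determines $s$. For general $\delta^{(3)}$ this section has $d$ distinct zeros outside $A\cup C$, and they give a second solution.
\end{proof}

\begin{remark}\label{rmk:real}
Whenever Theorem \ref{thm:main} asserts identification, it holds in particular among real random vectors. The converse statements concern complex parameters. We do not claim that every block of a real matrix yields a second real solution with positive variances. The following example, built on a cuspidal curve of genus one, shows that such solutions do occur in every size.
\end{remark}

\begin{example}
Let $p=m=d\ge3$. Choose general real numbers $x_i,t_j$ subject to $\sum t_j=\sum x_i-\frac32$. For a small $\eta>0$ put $y_j=t_j+\eta$ and $y_j'=t_j-\eta$, and define
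\[
\lambda(y)=\Bigl(1+\frac1{y-x_i}\Bigr)_{i=1}^d\,,\qquad\rho(y)=\frac{\prod_i(y-x_i)^2}{\prod_j(y-y_j)(y-y_j')}\,.
\]
Let $\Lambda$ and $\Lambda'$ have columns $\lambda(y_j)$ and $\lambda(y_j')$. As $\eta\to0$ both tend to a matrix whose determinant is a Cauchy determinant times $1+\sum t_j-\sum x_i=-\frac12$. So both are admissible. They are not equivalent: for $y\ne y'$, the ratio $\lambda(y)_i/\lambda(y')_i$ is a nonconstant rational function of $x_i$ of degree at most two, so it cannot take one value $d$ times.

An off-diagonal entry of $\rho(y)\lambda(y)^3$ has poles only at the $y_j$ and $y_j'$. At infinity it is $1+O(y^{-2})$, because $\rho(y)=1-3/y+O(y^{-2})$. Its residues therefore sum to zero. Put $\delta_j=2\eta\operatorname{Res}_{y_j}\rho$ and $\delta_j'=-2\eta\operatorname{Res}_{y_j'}\rho$. Then
\[
\sum_j\delta_j\lambda(y_j)^3-\sum_j\delta_j'\lambda(y_j')^3
\]
is diagonal, and $\delta_j,\delta_j'$ have the same positive limit as $\eta\to0$.

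Give the factors of the first model the third cumulants $\delta_j$, and give all its factors and noise terms variance one. The variances that Remark \ref{rmk:contract} assigns to the second model tend to one, so they are positive for small $\eta$. Any positive variance and any real third cumulant belong to a centered two-point distribution. We obtain two real factor analysis models with inequivalent invertible loading matrices and the same moments up to order three.
\end{example}

\end{document}
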